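# How Much Independence Do High-Dimensional Max-Type Tests Need? Sharp Exponents for Gaussian Approximation and the Jackknife Multiplier Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract:** Max-type tests built on jackknife pseudo-values have been justified on the ground that the pseudo-values are asymptotically independent. We determine how much independence such an argument needs. Consider a sum of random vectors in $\mathbb R^q$, any $k=(\log q)^a$ of which are independent. The summands are Gaussian, or bounded and sufficiently small, and their correlation matrices are arbitrary. For $1<a<2$, the quantiles of the largest standardized coordinate move by at most $(\log q)^{3/2-a+o(1)}$ relative to full independence, up to a vanishing error in level. Gaussian examples attain this order. Gaussian approximation over hyperrectangles is preserved when $a>2$ and can fail completely when $a<2$. We apply this to the one-sample jackknife multiplier bootstrap test with non-degenerate sub-exponential kernels of fixed order and $\log q\asymp n^\gamma$, $0<\gamma<1/7$. Its threshold for exact asymptotic size is $a=2$. Its threshold for size control after a fixed positive constant is added to the critical value is $a=3/2$. We also show that $(\log q)^{2+o(1)}$ is the order of moments needed to determine the Gaussian probability of every polytope with $q$ facets to fixed accuracy. The upper and lower bounds differ by powers of $\log\log q$.

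**Keywords:** high-dimensional; hypothesis testing; limited independence; jackknife; multiplier bootstrap; moment problem

**MSC:** 62F03; 60F05; 62F40

## 1. Introduction

Tests for many means, covariances or rank correlations are often based on the largest standardized coordinate of an estimator. They are calibrated through the high-dimensional central limit theorem of Chernozhukov, Chetverikov and Kato [1,2], which was sharpened in [3] and extended to $U$-statistics in [4,5].

Zhang and Jin [6] propose to test $U$-statistic parameters by passing jackknife pseudo-values to a test for means. Following Tukey [7], they regard the pseudo-values as asymptotically independent, and on that ground they apply the theorem of [1] to them (their Equation (A15)). For independent observations, the Gaussian approximation can instead be obtained from the Hájek projection [4]. Their argument nevertheless raises a basic question. How many summands must be jointly independent before the maximum of $q$ sums behaves as it does under full independence?

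In one dimension the answer is known. Independence of a fixed order does not give a central limit theorem [8]. For independence of order $k$, the error is $k^{-1/2}$ up to logarithms [9].

In higher dimensions, the question has been studied as that of fooling intersections of $q$ halfspaces, or equivalently of sandwiching their indicators between polynomials [10–12]. The best published bounds that we know are polynomial in $q$. For example, [13] obtains degree $\widetilde O(q^3)$ under the Gaussian law. Polylogarithmic independence suffices for DNF formulas [14,15]. Polytopes admit generators with polylogarithmic seed length [16], but these use more structure than limited independence.

In this paper, we find the sharp exponents. Theorem 1 shows that independence of order $k$ perturbs a maximum no more than Gaussian noise of variance about $(\log q)/k$ would. For $k$ between $\log q$ and $(\log q)^2$, this moves its quantiles by about $(\log q)^{3/2}/k$. Theorem 2 gives exchangeable Gaussian observations that attain this displacement. Theorem 3 derives two thresholds for the test of [6]. In particular, asymptotic independence alone does not justify the test, even when the number of exactly independent pseudo-values grows as a power of $n$.

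The upper bound uses a weighted inequality between the dependent and independent models, together with a multiscale smooth maximum. Its ingredients include exponential conjugation of semigroups [17], Ingham's cutoff [18], interpolation of weights [19], the use of squared $L^2$ approximants [14,15], and the stability of the soft maximum [1]. The smooth maximum combines chaining [20] with a recursion of Parisi type [21]. The lower bound combines Schmidt's idea of cutting caps from a ball [22] with a correction of marginals in the spirit of [23].

Section 2 describes the test and the dependence model. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Methodology

Let $X_1,\dots,X_n$ have a common distribution $P$. They are *$k$-wise independent* if any $k$ of them are independent. Let $\Phi_1,\dots,\Phi_q$ be symmetric kernels of fixed order $m$, and set

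$$u_s=\int\Phi_s\,dP^m,\qquad \tilde u_s=\binom nm^{-1}\sum_{i_1<\dots<i_m}\Phi_s(X_{i_1},\dots,X_{i_m}).$$

We test $\mathbf H_0:u=u_0$. Let $\tilde u_s^{-i}$ be the $U$-statistic computed without $X_i$. The pseudo-values $\hat u_{i,s}=n\tilde u_s-(n-1)\tilde u_s^{-i}$ have sample mean $\tilde u_s$. Write $(\hat\sigma_{st})$ for their sample covariance matrix. The statistic of [6] and its centered bootstrap version are

$$T=\max_s\frac{\sqrt n\,|\tilde u_s-u_{0,s}|}{\sqrt{\hat\sigma_{ss}}},\qquad T^e=\max_s\frac{|\sum_i e_i(\hat u_{i,s}-\tilde u_s)|}{\sqrt{n\hat\sigma_{ss}}},$$

where the $e_i$ are i.i.d. $N(0,1)$ and independent of the data. The test rejects when $T>\hat c_\alpha$, the conditional $(1-\alpha)$-quantile of $T^e$.

**Remark 1.** For $m=1$ and $\Phi_s(x)=x_s$, the pseudo-values are the observations. Limited independence of the data is then limited independence of the pseudo-values.

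To analyze the test, we compare the distributions of a vector $S\in\mathbb R^q$ under an actual law $\mu$ and a reference law $\nu$ on a common space $\Omega$. For a hyperrectangle $A=\prod_j[l_j,r_j]$ and $\delta\in\mathbb R$, let $A^\delta=\prod_j[l_j-\delta,r_j+\delta]$. For $k\ge3$, put

$$L=\log(2qk),\qquad \sigma^2=\frac{L(\log k)^3}{k}.\tag{1}$$

The letters $c,C$ denote positive absolute constants unless stated otherwise.

## 3. Theoretical Analysis

We first specify the reference law and the sense in which $\mu$ resembles it.

**Assumption 1.** *Under $\nu$, the vector $S$ has mean zero and a covariance matrix $\Sigma$ with unit diagonal. Moreover, one of the following holds.*

*(G) $\Omega=\mathbb R^q$, $S$ is the identity map, and $\nu=N(0,\Sigma)$.*

*(B) $\Omega=([-b,b]^q)^n$ with coordinates $\xi_1,\dots,\xi_n$, and $S=\sum_i\xi_i$. Under $\nu$, the $\xi_i$ are independent and centered. In addition, $b^2kL\le1$.*

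In case (G), a statistic has *order at most $\ell$* if it is a polynomial of degree at most $\ell$. In case (B), it has order at most $\ell$ if it is a finite sum of functions in $L^2(\nu)$, each depending on at most $\ell$ of the $\xi_i$.

**Assumption 2.** *For some $\eta\in[0,1]$, every statistic $p$ of order at most $k/2$ satisfies $\mathbb E_\mu|p|^2\le(1+\eta)\mathbb E_\nu|p|^2$.*

In case (B), Assumption 2 holds with $\eta=0$ if the $\xi_i$ are $k$-wise independent under $\mu$ and have the same marginals as under $\nu$. In case (G), it holds with $\eta=0$ if the mixed moments of $\mu$ and $\nu$ agree up to order $k$. This covers sums of $k$-wise independent Gaussian vectors. The matrix $\Sigma$ may be singular.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\sigma\le1$. For $\varepsilon\in(0,1)$, let*

$$\delta=C\Big(\sigma+\frac{\sigma^2\sqrt L}{\varepsilon}\Big).$$

*Then every hyperrectangle $A$ satisfies*

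$$\nu(S\in A^{-\delta})-\varepsilon-\eta-\frac Ck\ \le\ \mu(S\in A)\ \le\ \nu(S\in A^{\delta})+\varepsilon+\eta+\frac Ck .\tag{2}$$

The factor $\sqrt L$ in $\delta$ multiplies $\sigma^2$ rather than $\sigma$. This second-order behavior is what produces the sharp exponents.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Let $G\sim N(0,\Sigma)$ and $\rho^*=\sup_A|\nu(S\in A)-\mathbb P(G\in A)|$, where $A$ ranges over hyperrectangles. Then*

$$\sup_A|\mu(S\in A)-\mathbb P(G\in A)|\le\rho^*+\eta+C\,\frac{\log(2qk)\,(\log k)^{3/2}}{\sqrt k}.$$

The next theorem shows that the dependence on $q$ cannot be improved beyond iterated logarithms.

**Theorem 2.** *Let $q$ be sufficiently large and $d=\lfloor\log q/\log\log q\rfloor$. Suppose $n\ge2k$ and $K:=\max(k\log n,d)\le d^2$. Put $\delta=c\,d^{3/2}/K$. There exist a $q\times q$ correlation matrix $\Sigma$, a number $t>0$, and exchangeable, $k$-wise independent vectors $X_1,\dots,X_n$, each distributed as $G\sim N(0,\Sigma)$, such that*

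$$\mathbb P(\|G\|_\infty>t)+\mathbb P\Big(\Big\|n^{-1/2}\sum_{i=1}^nX_i\Big\|_\infty<t+\delta\Big)\le9e^{-\delta\sqrt d/2}.\tag{3}$$

Under full independence, the normalized sum in (3) would have exactly the law of $G$.

Take $k=\lfloor(\log q)^a\rfloor$ with $1<a<2$, and let $n$ be at most a power of $\log q$. The right side of (3) then tends to zero. The displacement in Theorem 2 is $(\log q)^{3/2-a+o(1)}$, and so is the displacement in Theorem 1 when $\varepsilon\to0$ slowly.

We now return to the test, under conditions of the kind used in [6].

**Assumption 3.** *As $n\to\infty$, we have $q\to\infty$ and $\log q=O(n^\gamma)$ for some $\gamma<1/7$. There are constants $K_0,b_0>0$ such that, for every $s$,*

$$\int\exp(|\Phi_s-u_s|/K_0)\,dP^m\le2,\qquad \int g_s^2\,dP\ge b_0,$$

*where $g_s(x)=\int\Phi_s(x,\cdot)\,dP^{m-1}-u_s$.*

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\delta_0>0$. Suppose Assumption 3 and $\mathbf H_0$ hold, and the observations are $k$-wise independent.*

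*(a) If $k/\{(\log q)^2(\log\log q)^3\}\to\infty$, then $\mathbb P(T>\hat c_\alpha)\to\alpha$.*

*(b) If $k/\{(\log q)^{3/2}(\log\log q)^3\}\to\infty$, then $\limsup\mathbb P(T>\hat c_\alpha+\delta_0)\le\alpha$.*

*Conversely, let $\log q\asymp n^\gamma$ with $0<\gamma<1/7$. In each case below, there are exchangeable, $k$-wise independent observations satisfying Assumption 3 and $\mathbf H_0$, with the kernels of Remark 1, for which the stated limit holds.*

*(c) If $k=o\{(\log q)^2/(\log\log q)^3\}$, then $\mathbb P(T>\hat c_\alpha)\to1$.*

*(d) If $k=o\{(\log q)^{3/2}/(\log\log q)^{5/2}\}$, then $\mathbb P(T>\hat c_\alpha+\delta_0)\to1$.*

Our last result concerns the sandwiching degree studied in [12,13]. Let $D(q,\varepsilon)$ be the least $k$ with the following property. For every intersection $\mathcal P$ of at most $q$ closed halfspaces, in any dimension, there are polynomials $p_-\le\mathbf 1_{\mathcal P}\le p_+$ of degree at most $k$ such that $p_+-p_-$ has standard Gaussian mean at most $\varepsilon$.

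**Corollary 2.** *For fixed $\varepsilon\in(0,1)$ and all large $q$,*

$$c_\varepsilon\frac{(\log q)^2}{(\log\log q)^3}\le D(q,\varepsilon)\le C_\varepsilon(\log q)^2(\log\log q)^3 .$$

*The same bounds hold for the order up to which moments must match those of the standard Gaussian law to determine the probability of every such $\mathcal P$ within $\varepsilon$.*

## 4. Discussion

A union bound uses independence of order about $\log q$. Our results show that calibrating a maximum takes more: order $(\log q)^{3/2}$ for accuracy within an additive constant, and order $(\log q)^2$ for exact size, up to iterated logarithms. These are worst-case thresholds, and particular covariance matrices may need less.

Three limitations remain. First, we have not determined the powers of $\log\log q$. Second, Theorem 2 loses a factor $\log n$, so it matches the exponents of Theorem 1 only when $\log n=(\log q)^{o(1)}$. Third, we do not assert that pseudo-values of a nonlinear $U$-statistic satisfy Assumption 2. Theorem 3 handles them through the Hájek projection. It would be useful to know whether entrywise bounds on cumulants can replace Assumption 2.

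## Appendix A. Proofs of the Main Theorems

### Appendix A.1. Useful Lemmas

We write $\max x$ for the largest coordinate of a vector $x$. The first lemma collects published results.

**Lemma A1.** *Let $G\sim N(0,\Sigma)$ in $\mathbb R^q$, $q\ge2$, with unit variances.*

*(i) (Nazarov's inequality; see [2].) For $v\in\mathbb R^q$ and $\delta>0$, $\mathbb P\{0<\max(G+v)\le\delta\}\le C\delta\sqrt{\log q}$.*

*(ii) ([24], Theorem 5.5.) If $Z$ is a standard Gaussian vector and $f$ is $s$-Lipschitz, then $\tau\log\mathbb Ee^{f(Z)/\tau}\le\mathbb Ef(Z)+s^2/(2\tau)$ for $\tau>0$.*

*(iii) ([2], Proposition 2.1.) Consider $n$ i.i.d. centered vectors with unit variances and uniformly sub-exponential coordinates. The Gaussian approximation error of their normalized sum over hyperrectangles is $O\{(\log^7(qn)/n)^{1/6}\}$.*

*(iv) ([1], Lemma 3.1.) Let $G'\sim N(0,\Sigma')$, with all entries of $\Sigma'-\Sigma$ bounded in absolute value by $\Delta$. The Kolmogorov distance between $\|G\|_\infty$ and $\|G'\|_\infty$ is at most $C\Delta^{1/3}\{1\vee\log(2q/\Delta)\}^{2/3}$.*

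*(v) ([25,26].) For $p\ge2$, martingale differences satisfy $\|\sum_iY_i\|_p^2\le(p-1)\sum_i\|Y_i\|_p^2$. Independent centered variables satisfy $\|\sum_iY_i\|_p\le C\{\sqrt p\,\|\sum_iY_i\|_2+p\,\|\max_i|Y_i|\|_p\}$.*

*(vi) (Minkowski–Hlawka; see [27].) Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, $d\ge2$. For $R>0$, some lattice of covolume $\omega_dR^d$ has no nonzero point of norm less than $R$.*

The following conventions apply through the proof of Theorem 1. We replace $S$ by $(S,-S)$ and write $q$ for $2q$, so that $L=\log(qk)$. We assume that $k$ exceeds a large absolute constant, since otherwise (2) is trivial. Set

$$\kappa=2\lfloor k/8\rfloor,\qquad \lambda=c_1\sqrt k/\log k,$$

where $c_1$ is a small absolute constant. Since $\sigma\le1$, we have $\kappa\ge k/5\ge3L$.

All $L^2$ spaces are complex, and $\|\cdot\|$ is the norm of $L^2(\nu)$. In case (G), Assumption 2 forces $\mu$ to be supported on the range of $\Sigma$. We use coordinates on that range in which $\nu$ is standard Gaussian.

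Decompose $L^2(\nu)$ by Hermite degree in case (G) and by Hoeffding order in case (B). Let $N$ be the operator that multiplies the component of order $\ell$ by $\ell$. By Assumption 2, an element of $L^2(\nu)$ of order at most $k/2$ determines a unique element of $L^2(\mu)$.

Let $\rho_{ij}=\|S_i-S_j\|$, and define

$$\mathcal Y=\{S_j:j\le q\}\cup\Big\{\frac{S_i-S_j}{\max(\rho_{ij},L^{-1/2})}:i\ne j\Big\}.$$

This family has at most $q^2$ members, each of variance at most one under $\nu$. In case (B), each has the form $\sum_i\phi_i(\xi_i)$ with $\phi_i$ centered and $|\phi_i|\le2b\sqrt L\le2/\sqrt k$.

**Lemma A2.** *(i) If $y\in\mathcal Y$ and $p$ has order less than $k$, then $\|yp\|\le4\sqrt k\,\|p\|$.*

*(ii) There is a function $\chi:\{0,1,\dots\}\to[0,1]$ with $\chi(0)=1$ and $\chi(\ell)=0$ for $\ell\ge\kappa$, such that for all $y\in\mathcal Y$ and $f\in L^2(\nu)$,*

$$\|e^{\pm\lambda y/2}\chi(N)f\|\le C(\log k)\,\|e^{\pm\lambda y/2}f\|.$$

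Let $\Omega_0=\{|y|\le12\sqrt k\text{ for all }y\in\mathcal Y\}$. Part (i) gives $\mathbb E_\nu y^\kappa\le(4\sqrt k)^\kappa$. Since $\kappa$ is even, Assumption 2 and Markov's inequality yield

$$\max\{\mu(\Omega_0^c),\nu(\Omega_0^c)\}\le2q^2e^{-\kappa}\le1/k.\tag{A1}$$

Define $\Gamma:L^2(\Omega_0,\nu)\to L^2(\Omega_0,\mu)$ as follows: extend $f$ by zero, apply $\chi(N)$, regard the result as an element of $L^2(\mu)$, and restrict it to $\Omega_0$. Let $\mathcal U$ be the set of bounded measurable functions $u:\Omega_0\to\mathbb R$ such that, for both signs and all $f$,

$$\int_{\Omega_0}e^{\pm u}|\Gamma f|^2\,d\mu\le k\int_{\Omega_0}e^{\pm u}|f|^2\,d\nu .\tag{A2}$$

For a function $u$ on $\Omega$ and $\tau>0$, we write $[u]\le\tau$ if the restriction of $u/\tau$ to $\Omega_0$ belongs to $\mathcal U$.

**Lemma A3.** *(i) $[S_j]\le1/\lambda$ and $[S_i-S_j]\le\max(\rho_{ij},L^{-1/2})/\lambda$.*

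*(ii) The relation $[u]\le\tau$ is preserved by changing the sign of $u$, adding a constant to $u$, or increasing $\tau$. If also $[u']\le\tau'$, then $[u+u']\le\tau+\tau'$.*

*(iii) Let $(u_z)$ be a jointly measurable family with $[u_z]\le\tau$, and let $\Pi$ be a finite measure. If $u=\tau\log\int e^{u_z/\tau}\,\Pi(dz)$ is bounded on $\Omega_0$, then $[u]\le\tau$.*

*(iv) If $[u]\le\tau$, then $\mu(u>t+3\tau\log k)\le\nu(u>t)+\eta+C/k$ for every $t$.*

The next lemma constructs the smooth maximum, and the last one bounds its error under the reference law.

**Lemma A4.** *There is a coordinatewise nondecreasing function $\Theta:\mathbb R^q\to\mathbb R$ with $\Theta(x+t\mathbf 1)=\Theta(x)+t$ and the following properties.*

*(i) For some $\sigma_1\le C\sigma$ and all $x$, $\ \max x\le\Theta(x)\le\mathbb E\max(x+\sigma_1G)+C\sigma$, where $G\sim N(0,\Sigma)$.*

*(ii) For all $v\in\mathbb R^q$ and $h\in\{1,2\}$, $\ [\Theta(h(S+v))]\le6/\lambda$.*

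**Lemma A5.** *For all $v\in\mathbb R^q$ and $\varepsilon\in(0,1)$,*

$$\nu\big\{\Theta(S+v)-\max(S+v)>C(\sigma+\sigma^2\sqrt L/\varepsilon)\big\}\le\varepsilon .$$

### Appendix A.2. Proof of Lemma A2

**Proof.** (i) Let $p$ have order at most $\ell<k$. In case (B), let $E_i$ integrate out $\xi_i$, and put $D_i=I-E_i$. Since $E_i\phi_iE_i=0$, multiplication by $y$ equals

$$\mathcal A+\mathcal A^*+\sum_iD_i\phi_iD_i,\qquad\text{where }\mathcal A=\sum_iE_i\phi_iD_i .$$

The Cauchy–Schwarz inequality and the identity $\sum_iD_i=N$ give

$$\|\mathcal Ap\|\le\sum_i\|\phi_i\|\,\|D_ip\|\le\sqrt\ell\,\|p\|.$$

The adjoint raises the order by at most one, so $\|\mathcal A^*p\|\le\sqrt{\ell+1}\,\|p\|$. The remaining sum preserves the Hoeffding subspace indexed by each set $J$, and has norm at most $2|J|/\sqrt k$ on it. Adding the three bounds proves (i). In case (G), $y=a\cdot x$ with $|a|\le1$. The same argument applies with $\mathcal A=a\cdot\nabla$ and no third term.

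(ii) Put $\theta=\pm\lambda/2$, and assume $\|e^{\theta y}f\|<\infty$. We first show that, for $0<\operatorname{Re}\zeta\le1$,

$$\|e^{\theta y}e^{-\zeta N}f\|\le\exp\Big(\frac{8\theta^2\min(|\zeta|,4)^2}{\operatorname{Re}\zeta}\Big)\|e^{\theta y}f\|.\tag{A3}$$

In case (B), let $z=e^{-\zeta}$. The operator $e^{\theta y}z^Ne^{-\theta y}$ is the tensor product of the operators $zI+(1-z)P_i$, where $P_i=e^{\theta\phi_i}E_ie^{-\theta\phi_i}$ acts on functions of $\xi_i$.

Each $P_i$ is a rank-one idempotent. Let $\psi_i$ be a unit vector spanning its range. The norm $s_i$ of $P_i$ on the orthogonal complement of $\psi_i$ satisfies

$$s_i^2=\mathbb Ee^{2\theta\phi_i}\,\mathbb Ee^{-2\theta\phi_i}-1=\mathbb E\cosh\{2\theta(\phi_i-\phi_i')\}-1\le8\theta^2\|\phi_i\|^2 .$$

Here $\phi_i'$ is an independent copy, and we used $\cosh x-1\le x^2$ for $|x|\le2$. For $g\perp\psi_i$ and $a\in\mathbb C$, the image of $a\psi_i+g$ under $zI+(1-z)P_i$ has squared norm at most

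$$(|a|+|1-z|s_i\|g\|)^2+|z|^2\|g\|^2\le\Big(1+\frac{|1-z|^2s_i^2}{1-|z|^2}\Big)(|a|^2+\|g\|^2).$$

Multiply these bounds over $i$. Since $|1-z|\le\min(|\zeta|,2)$ and $1-|z|^2\ge\operatorname{Re}\zeta/2$, we obtain (A3).

In case (G), periodicity allows us to assume $|\operatorname{Im}\zeta|\le\pi$, so that $|\zeta|\le4$. For a polynomial $f$, set $f_t=e^{-t\zeta N}f$, $B_t=\|e^{\theta y}f_t\|$ and $A_t=\|e^{\theta y}|\nabla f_t|\|$. Gaussian integration by parts gives

$$\frac{d}{dt}B_t^2\le-2(\operatorname{Re}\zeta)A_t^2+4|\zeta\theta|A_tB_t\le\frac{2\theta^2|\zeta|^2}{\operatorname{Re}\zeta}B_t^2 .$$

This proves (A3) for polynomials. The general case follows from their density in $L^2((1+e^{2\theta y})\nu)$ and Fatou's lemma.

We now construct $\chi$. Let $H=\log k\ge\sum_{j\le\kappa}1/j$ and $h=\kappa/H$. For independent uniform variables $U_j$ on $[0,1]$, set

$$\Xi=\sum_{j\le\kappa}\frac hjU_j,\qquad \chi(\ell)=\mathbb P(\Xi>\ell).$$

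Since $0<\Xi\le\kappa$ almost surely, $\chi$ has the required values. For $\operatorname{Re}\zeta>0$,

$$|\mathbb Ee^{\zeta hU_j/j}|\le e^{(h/j)\operatorname{Re}\zeta}\min\{1,2j/(h|\zeta|)\}.$$

When $j\le h\min(|\zeta|,1)/6$, the minimum is at most $1/\{3\max(1,|\zeta|)\}$. Since $h\ge6$, it follows that

$$|\mathbb Ee^{\zeta\Xi}|\le\frac{\exp\{1+\kappa\operatorname{Re}\zeta-h\min(|\zeta|,1)/6\}}{\max(1,|\zeta|)}.\tag{A4}$$

Laplace inversion and a shift of contour, both justified by (A4), give

$$\chi(N)=\frac1{2\pi i}\int\mathbb Ee^{\zeta\Xi}\;e^{-\zeta N}\,\frac{d\zeta}\zeta$$

along the contour

$$\zeta(s)=\frac1\kappa+\frac{s_*}{12H}+is,\qquad s\in\mathbb R,\quad s_*=\min(|s|,1).$$

On this contour, the right side of (A4) is at most $e^{2-hs_*/12}/\max(1,|s|)$. The exponent in (A3) is at most $8\theta^2(1/\kappa+200Hs_*)$, which is at most $1+hs_*/12$ when $c_1$ is small. By Minkowski's inequality, the weighted norm of $\chi(N)$ is therefore at most

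$$C\int_{\mathbb R}\frac{ds}{\max(1/\kappa,|s|)\max(1,|s|)}\le C\log k.\qquad\square$$

### Appendix A.3. Proof of Lemma A3

**Proof.** (i) Let $e_\kappa(w)=\sum_{j\le\kappa}w^j/j!$. Since $\kappa$ is even,

$$\tfrac12e^w\,\mathbf 1\{w\le\kappa/2\}\le e_\kappa(w)\le e^w+w^\kappa/\kappa!\qquad(w\in\mathbb R).$$

Taylor's theorem gives the upper bound, and also the lower bound for $w\le0$. For $0\le w\le\kappa/2$, apply Markov's inequality to a Poisson variable with mean $w$. Being nonnegative, $e_\kappa$ is a sum of two squares of polynomials of degree at most $\kappa/2$.

Take $w=\pm\lambda y$ with $y\in\mathcal Y$, so that $|w|\le\kappa/2$ on $\Omega_0$. Let $f$ vanish off $\Omega_0$, and put $p=\chi(N)f$. Since $3\kappa/2\le k/2$, Assumption 2 and Lemma A2 give

$$\int_{\Omega_0}e^w|p|^2\,d\mu\le4\,\mathbb E_\nu\{e_\kappa(w)|p|^2\}\le C(\log k)^2\,\mathbb E_\nu(e^w|f|^2)+4\frac{(4\lambda\sqrt k)^\kappa}{\kappa!}\|f\|^2 .$$

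The last fraction is at most $e^{-\kappa}$, and $\|f\|^2\le e^{\kappa/2}\mathbb E_\nu(e^w|f|^2)$. Thus (A2) holds for $u=\lambda y$ when $k$ is large.

(ii) The set $\mathcal U$ is symmetric and invariant under adding constants. It contains zero because $\|\Gamma\|^2\le2$. It remains to prove that it is convex.

Condition (A2) says that $\|e^{\pm u/2}\Gamma e^{\mp u/2}\|\le\sqrt k$. For $u,u'\in\mathcal U$, put $u_z=(1-z)u+zu'$. The operators $e^{\pm u_z/2}\Gamma e^{\mp u_z/2}$ are analytic and bounded on $0\le\operatorname{Re}z\le1$. Their norms are at most $\sqrt k$ on the two boundary lines, because the imaginary parts contribute only unimodular factors. The three-lines theorem gives the same bound inside the strip.

(iii) We may take $\tau=1$. The plus-sign inequality in (A2) is linear in $e^u$. By taking adjoints, the minus-sign inequality is equivalent to

$$\int_{\Omega_0}e^{u}|\Gamma^*g|^2\,d\nu\le k\int_{\Omega_0}e^{u}|g|^2\,d\mu\quad\text{for all }g.$$

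This is also linear in $e^u$. Integrating both inequalities for $u_z$ against $\Pi$ proves (iii).

(iv) Let $A=\Omega_0\cap\{u\le t\}$, $B=\Omega_0\cap\{u>t+3\tau\log k\}$ and $p=\chi(N)\mathbf 1_A$. The weight $e^{(u-t)/\tau}$ is at most one on $A$ and at least $k^3$ on $B$. Hence (A2) gives $\int_B|p|^2d\mu\le k^{-2}$.

Also $1-p=\chi(N)\mathbf 1_{A^c}$, so $\mathbb E_\mu|1-p|^2\le(1+\eta)\nu(A^c)$. The triangle inequality in $L^2(B,\mu)$ yields

$$\mu(B)^{1/2}\le\{(1+\eta)\nu(A^c)\}^{1/2}+1/k .$$

Squaring and using (A1) completes the proof. $\square$

### Appendix A.4. Proof of Lemma A4

**Proof.** Choose unit vectors $a_1,\dots,a_q\in\mathbb R^q$ with Gram matrix $\Sigma$, so that $\rho_{ij}=|a_i-a_j|$. Put

$$M=\lfloor\log_2\sqrt L\rfloor,\qquad r_\ell=2^{-\ell},\qquad \tau_\ell=\frac{12r_\ell}\lambda,\qquad s_\ell=\frac{4\sqrt L}{r_\ell}.$$

Then $1\le M\le\log k$ and $L^{-1/2}\le r_M<2L^{-1/2}$. The product $\sigma_0:=\tau_\ell s_\ell=48\sqrt L/\lambda$ does not depend on $\ell$.

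For $z\in\mathbb R^q$, let $\pi(z)$ be the first index maximizing $a_i\cdot z$. Let

$$p_{\ell,j}(z)=\exp(s_\ell a_j\cdot z-s_\ell^2/2),$$

which is the density of $N(s_\ell a_j,I)$ with respect to $N(0,I)$. Under $N(s_\ell a_j,I)$, the event $(a_i-a_j)\cdot z\ge0$ has probability at most $\exp(-s_\ell^2\rho_{ij}^2/8)$. Thus, for standard Gaussian $Z$,

$$\mathbb E\big[p_{\ell,j}(Z)\mathbf 1\{\rho_{j,\pi(Z)}\le r_\ell\}\big]\ge1-qe^{-2L}\ge\tfrac12.\tag{A5}$$

Given $z_1,\dots,z_\ell$, let $J_\ell=\{j:\rho_{j,\pi(z_i)}\le r_i\text{ for all }i\le\ell\}$, with $J_0=\{1,\dots,q\}$. Define

$$\Theta_M(x;z_1,\dots,z_M)=\tau_{M+1}\log\sum_{j\in J_M}\exp\frac{x_j+\sum_{i\le M}\tau_i\log p_{i,j}(z_i)}{\tau_{M+1}}.$$

For $\ell=M,\dots,1$, define recursively

$$\Theta_{\ell-1}(x;z_1,\dots,z_{\ell-1})=\tau_\ell\log\mathbb E\exp\frac{\Theta_\ell(x;z_1,\dots,z_{\ell-1},Z)}{\tau_\ell}.$$

We use $\log0=-\infty$, so $\Theta_\ell=-\infty$ when $J_\ell$ is empty. Finally, set $\Theta=\Theta_0+(\log2)\sum_{\ell\le M}\tau_\ell$. Each step preserves monotonicity and the translation property.

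*Lower bound in (i).* Backward induction using (A5) shows that, for every $j\in J_\ell$,

$$\Theta_\ell\ge x_j+\sum_{i\le\ell}\tau_i\log p_{i,j}(z_i)-(\log2)\sum_{\ell<i\le M}\tau_i .$$

Taking $\ell=0$ gives $\Theta(x)\ge\max x$.

*Upper bound in (i).* Note that $\tau_i\log p_{i,j}(z)=\sigma_0a_j\cdot z-\sigma_0^2/(2\tau_i)$. We claim that

$$\Theta_\ell\le\tau_{M+1}\log q+\mathbb E\max_j\Big\{x_j+\sigma_0a_j\cdot\Big(\sum_{i\le\ell}z_i+\sqrt{M-\ell}\,Z\Big)\Big\}-\sum_{i\le\ell}\frac{\sigma_0^2}{2\tau_i}.$$

This is immediate for $\ell=M$. The expectation is a $\sigma_0$-Lipschitz function of $z_\ell$. By Lemma A1(ii), integrating out $z_\ell$ costs at most $\sigma_0^2/(2\tau_\ell)$. This cancels the last term of the final sum and proves the claim for $\ell-1$.

Now take $\ell=0$ and $\sigma_1=\sigma_0\sqrt M\le C\sigma$. The remaining constants are at most $C\sqrt L/\lambda\le C\sigma$, which proves (i). The two bounds also show that $\Theta_\ell$ is locally bounded in $x$ whenever $J_\ell\ne\varnothing$.

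*Proof of (ii).* Substitute $x=h(S+v)$, which is bounded on $\Omega_0$. We show by backward induction that, for $1\le\ell\le M$ and $J_\ell\ne\varnothing$,

$$[\Theta_\ell-hS_{\pi(z_\ell)}]\le\tau_{\ell+1}.\tag{A6}$$

For $j\in J_M$, Lemma A3(i) gives $[h(S_j-S_{\pi(z_M)})]\le2r_M/\lambda\le\tau_{M+1}$. Parts (ii) and (iii) of that lemma give (A6) for $\ell=M$.

Suppose (A6) holds at some $\ell\ge2$. If $J_\ell\ne\varnothing$, the triangle inequality gives $\rho_{\pi(z_\ell),\pi(z_{\ell-1})}\le3r_\ell$. Hence

$$[\Theta_\ell-hS_{\pi(z_{\ell-1})}]\le\tau_{\ell+1}+6r_\ell/\lambda=\tau_\ell .$$

Apply Lemma A3(iii), integrating over those $z_\ell$ for which $J_\ell\ne\varnothing$. This gives (A6) at $\ell-1$.

At $\ell=1$, we obtain $[\Theta_1]\le\tau_2+2/\lambda\le\tau_1$. A last application of Lemma A3(iii) gives $[\Theta_0]\le\tau_1=6/\lambda$. $\square$

### Appendix A.5. Proof of Lemma A5

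**Proof.** Throughout this proof, $S$ has its law under $\nu$ and is independent of $G$. Let $\beta=\sqrt{kL}$ and $F(x)=\beta^{-1}\log\sum_je^{\beta x_j}$. Then $0\le F(x)-\max x\le\sigma$. By Lemma A4(i),

$$\Theta(x)-\max x\le D(x)+C\sigma,\qquad D(x):=\mathbb EF(x+\sigma_1G)-F(x).$$

Convexity gives $D\ge0$. By Markov's inequality, it suffices to show that $\mathbb ED(S+v)\le C\sigma^2\sqrt L$.

We claim that, for every $w\in\mathbb R^q$,

$$\mathbb E\operatorname{tr}\{\Sigma\nabla^2F(S+w)\}\le e^4\,\mathbb E\{S\cdot\nabla F(S+w)\}.\tag{A7}$$

In case (G), Gaussian integration by parts gives equality without the factor $e^4$.

For case (B), note that $\nabla F(x)$ is a probability vector and that

$$\xi^\top\nabla^2F(x)\xi=\beta\min_t\sum_j\partial_jF(x)(\xi_j-t)^2.$$

If $\|x-x'\|_\infty\le1/\beta$, the corresponding weights differ by factors of at most $e^2$. Hence $\nabla^2F(x)\succeq e^{-2}\nabla^2F(x')$.

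Let $W_i=S+w-\xi_i$ and $\Sigma_i=\operatorname{Cov}(\xi_i)$. Since $\xi_i$ is centered and independent of $W_i$, and $b\le1/\beta$,

$$\begin{aligned}\mathbb E\{\xi_i\cdot\nabla F(W_i+\xi_i)\}&=\int_0^1\mathbb E\{\xi_i^\top\nabla^2F(W_i+t\xi_i)\xi_i\}\,dt\\&\ge e^{-2}\,\mathbb E\operatorname{tr}\{\Sigma_i\nabla^2F(W_i)\}\ge e^{-4}\,\mathbb E\operatorname{tr}\{\Sigma_i\nabla^2F(S+w)\}.\end{aligned}$$

Summing over $i$ proves (A7).

The right side of (A7) is at most $e^4\mathbb E\max S\le C\sqrt L$. In case (B), this uses Bernstein's inequality and $bL\le1$. The heat equation now gives

$$\mathbb ED(S+v)=\frac12\int_0^{\sigma_1^2}\mathbb E\operatorname{tr}\{\Sigma\nabla^2F(S+v+\sqrt t\,G)\}\,dt\le C\sigma^2\sqrt L.\qquad\square$$

### Appendix A.6. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** By a monotone limit, we may assume that $A$ has finite endpoints. In the doubled coordinates, there is a vector $v$ such that membership in $A^t$ is the event $\{Y\le t\}$, where $Y=\max(S+v)$. Put

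$$u^+=\Theta(S+v),\qquad u^-=\Theta(2(S+v))-\Theta(S+v).$$

Lemma A4 gives $2\max x\le\Theta(2x)\le\Theta(x)+\max x$. The second inequality uses monotonicity and the translation property. Therefore, everywhere on $\Omega$,

$$u^-\le Y\le u^+,\qquad Y-u^-\le u^+-Y .$$

Lemmas A3(ii) and A4(ii) give $[u^\pm]\le12/\lambda$. Moreover, $36(\log k)/\lambda\le C\sigma$ because $L\ge\log k$. With a sufficiently large constant in $\delta$, Lemmas A3(iv) and A5 yield

$$\mu(Y>0)\le\mu(u^+>0)\le\nu(u^+>-C\sigma)+\eta+\frac Ck\le\nu(Y>-\delta)+\varepsilon+\eta+\frac Ck.$$

Applying the same lemmas to $-u^-$ gives

$$\mu(Y\le0)\le\mu(u^-<\sigma)\le\nu(u^-<C\sigma)+\eta+\frac Ck\le\nu(Y\le\delta)+\varepsilon+\eta+\frac Ck .$$

These are the two inequalities in (2). $\square$

**Proof of Corollary 1.** The bound is trivial if $\sigma\sqrt L\ge1$. Otherwise, take $\varepsilon=\sigma\sqrt L$ in Theorem 1, so that $\delta\le C\sigma$. Replace the $\nu$-probabilities by Gaussian ones at cost $\rho^*$, and apply Lemma A1(i) to $(G,-G)$. $\square$

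### Appendix A.7. Proof of Theorem 2

**Proof.** *Step 1: a Gaussian measure on a lattice.* Let $R^2=C_1K$ for a large absolute constant $C_1$. Take a lattice $\Lambda^*\subset\mathbb R^d$ from Lemma A1(vi), and let

$$\Lambda=\{x:x\cdot y\in2\pi\mathbb Z\text{ for all }y\in\Lambda^*\}.$$

Its covolume is $V=(2\pi)^d/(\omega_dR^d)$. By a packing argument, $\Lambda^*$ has at most $(2i+3)^d\le5^{id}$ points of norm less than $(i+1)R$, for $i\ge1$. Hence

$$\epsilon_0:=\sum_{y\in\Lambda^*\setminus\{0\}}e^{-|y|^2/4}\le\sum_{i\ge1}5^{id}e^{-i^2R^2/4}\le e^{-R^2/8}\le(2n)^{-k}.\tag{A8}$$

Let $\varphi_s$ be the density of $N(0,sI_d)$, and let $Z\sim N(0,I_d)$. Set

$$r=2\sqrt d,\qquad \mathcal S=\{x:r\le|x|\le3\sqrt d\},\qquad p_0=\mathbb P(Z\in\mathcal S).$$

Restricting the first coordinate to $[r,r+1]$ shows that $p_0\ge e^{-3d}$ for large $d$.

Let $\mathfrak m_w$ be the measure that gives mass $V\varphi_1(x)$ to each $x\in\Lambda+w$. Its average over $w$ in a fundamental domain is $N(0,I_d)$. We can therefore fix $w$ with $\mathfrak m_w(\mathcal S)\ge p_0$.

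*Step 2: exact $k$-wise independence.* Let $\gamma_n$ be the law of $n$ independent $N(0,I_d)$ vectors $Z_1,\dots,Z_n$, and put $W=n^{-1/2}\sum_iZ_i$. Define the finite measure

$$\mathfrak M=\int\gamma_n(\,\cdot\mid W=x)\,\mathfrak m_w(dx),$$

using the usual Gaussian conditional laws. For $|I|\le k\le n/2$, its marginal on $(Z_i)_{i\in I}$ has density

$$f_I=V\sum_{x\in\Lambda+w}\varphi_{1-|I|/n}\Big(x-n^{-1/2}\sum_{i\in I}z_i\Big)$$

with respect to the Gaussian law. Poisson summation gives $|f_I-1|\le\epsilon_0$. In particular, the total mass $f_\varnothing$ is at most two.

Define

$$g_I=\sum_{J\subset I}(-1)^{|I\setminus J|}f_J,\qquad g=\sum_{1\le|I|\le k}g_I.$$

By (A8), $|g|\le n^k2^k\epsilon_0\le1$. The marginals are consistent, so $g_I$ integrates to zero in each of its variables. Also $\sum_{\varnothing\ne J\subset I}g_J=f_I-f_\varnothing$. It follows that

$$\mathbb Q=\frac{\mathfrak M+(1-g)\gamma_n}{1+f_\varnothing}$$

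is a probability measure under which any $k$ of the $Z_i$ are independent standard Gaussian vectors. It is exchangeable, and

$$\mathbb Q\{W\in(\Lambda+w)\cap\mathcal S\}\ge p_0/3.\tag{A9}$$

*Step 3: the coordinates.* Let $a_1,\dots,a_{q_0}$ be the directions $x/|x|$ of the points of $(\Lambda+w)\cap\mathcal S$. On the event in (A9), $\max_j|a_j\cdot W|\ge r$.

Each of these points has $\mathfrak m_w$-mass at least $V(2\pi)^{-d/2}e^{-9d/2}$. The total mass is at most two, and $\omega_d\le(2\pi e/d)^{d/2}$. Hence

$$q_0\le2(e^{10}R^2/d)^{d/2}.$$

Put $\delta=c_2d^{3/2}/R^2$ for a small absolute constant $c_2$, and let $h=\delta\sqrt d\le d$. On $[r,\infty)$, the density of $|Z|$ has logarithmic derivative at most $-\sqrt d$. This gives $\mathbb P(|Z|\ge r)\le2p_0$ and $\mathbb P(|Z|>r+\delta)\le2e^{-h}p_0$.

If $|Z|\le r+\delta$ and $|a_j\cdot Z|>r-\delta$, then

$$1-(a_j\cdot Z/|Z|)^2\le4\delta/r=2c_2d/R^2.$$

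The left side has the $\operatorname{Beta}((d-1)/2,1/2)$ law, whose distribution function is at most $x^{(d-1)/2}$. The probability that this inequality holds for some $j$ is therefore at most

$$2(e^{10}R^2/d)^{1/2}(2c_2e^{10})^{(d-1)/2}\le e^{-4d}\le e^{-h}p_0,$$

for small $c_2$ and large $d$. Here we used $R^2\le C_1d^2$. Consequently,

$$\mathbb P\big(\max_j|a_j\cdot Z|>r-\delta\big)\le3e^{-h}p_0.\tag{A10}$$

*Step 4: independent blocks.* Take $B=\lceil e^{h/2}/p_0\rceil$ independent arrays $(Z_i^{(l)})_{i\le n}$ with law $\mathbb Q$. Set

$$X_i=(a_j\cdot Z_i^{(l)})_{j\le q_0,\;l\le B}.$$

There are at most $4e^{4d}(Cd)^{d/2}\le d^d\le q$ coordinates. Repeat one of them to obtain exactly $q$. The $X_i$ are exchangeable, $k$-wise independent and Gaussian with unit variances.

Let $t=r-\delta$. By (A10), the first probability in (3) is at most $3Be^{-h}p_0\le6e^{-h/2}$. By (A9), the second is at most $(1-p_0/3)^B\le3e^{-h/2}$. $\square$

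### Appendix A.8. Proof of Theorem 3

**Proof.** Constants in this proof may depend on $m,K_0,b_0$. Put $\ell_n=\log(qn)$ and $p=2\lceil\log q\rceil$. Let

$$S_s=\frac{\sum_ig_s(X_i)}{\sqrt{n\operatorname{Var}g_s(X_1)}},$$

and let $G$ be centered Gaussian with the covariance matrix of $S$.

*Step 1: linearization.* We show that, whenever $k\ge mp$,

$$T=\|S\|_\infty+o_P\{(\log q)^{-1/2}\},\qquad \sup_t\big|\mathbb P(T^e\le t\mid X_1,\dots,X_n)-\mathbb P(\|G\|_\infty\le t)\big|=o_P(1).\tag{A11}$$

First suppose the observations are independent. Iterating the martingale inequality in Lemma A1(v) bounds the $L^p$ norm of a completely degenerate $U$-statistic of order $j$ by $C(p/n)^{j/2}$ times that of its kernel. The kernel norms here are at most $Cp$. Hoeffding's decomposition therefore gives

$$\Big\|\tilde u_s-u_s-\frac mn\sum_ig_s(X_i)\Big\|_p\le\frac{Cp^2}n .$$

Next, $\hat u_{i,s}=mA_{i,s}-(m-1)\tilde u_s^{-i}$, where $A_{i,s}$ averages $\Phi_s$ over the subsets containing $i$. Apply the same argument to $\tilde u_s^{-i}$, and conditionally on $X_i$ to $A_{i,s}$. This gives

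$$\|\Delta_{i,s}\|_p\le Cp^{3/2}/\sqrt n,\qquad \Delta_{i,s}:=\hat u_{i,s}-u_s-mg_s(X_i).$$

The second inequality in Lemma A1(v) gives $\|S_s\|_p\le C\sqrt p$ and

$$\Big\|\frac1n\sum_ig_s(X_i)g_t(X_i)-\int g_sg_t\,dP\Big\|_p\le C\Big(\sqrt{\frac pn}+\frac{p\,\ell_n^2}n\Big).$$

Since $p$ is even, each of these $p$th moments expands into terms involving at most $mp$ observations. All four bounds thus remain true under $k$-wise independence.

Taking a maximum over at most $q^2$ indices costs a factor $q^{2/p}\le e$. Similarly, Minkowski's inequality in $L^{p/2}$ gives $\max_sn^{-1}\sum_i\Delta_{i,s}^2=O_P(p^3/n)$. By the Cauchy–Schwarz inequality,

$$\max_{s,t}\Big|\hat\sigma_{st}-m^2\int g_sg_t\,dP\Big|=O_P(\ell_n^{3/2}/\sqrt n).$$

It follows that $T-\|S\|_\infty=O_P(\ell_n^2/\sqrt n)$. Since $\ell_n^7/n\to0$, these bounds and Lemma A1(iv) prove (A11).

*Step 2: parts (a) and (b).* Decrease $k$, if necessary, to $\lfloor(\log q)^3\rfloor$. The hypotheses persist, and now $L\sim\log q$ and $\log k=O(\log\log q)$.

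Truncate each $g_s(X_i)$ at $C\ell_n$, then center and standardize again. For large $C$, no value is truncated with probability at least $1-1/n$, and the means and variances change by $O(n^{-2})$. Thus $S$ changes by $O_P(1/n)$ in the maximum norm.

The new sum falls under case (B) with $b=C\ell_n/\sqrt n$, because $b^2kL=O(\ell_n^6/n)\to0$. Assumption 2 holds with $\eta=0$, and $\rho^*\to0$ by Lemma A1(iii).

In (a), we have $\sigma\sqrt L\to0$. Corollary 1, (A11) and Lemma A1(i) show that the distribution function of $T$ and its bootstrap counterpart are uniformly close to the continuous distribution function of $\|G\|_\infty$. This proves (a).

In (b), we have $\sigma^2\sqrt L\to0$, so $\delta\to0$ in Theorem 1 for each fixed $\varepsilon$. Fix $\alpha'\in(\alpha,1)$. By (A11), $\hat c_\alpha$ is at least the $(1-\alpha')$-quantile of $\|G\|_\infty$ with probability tending to one. Theorem 1 and (A11) give

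$$\limsup\mathbb P(T>\hat c_\alpha+\delta_0)\le\alpha'+\varepsilon.$$

Letting $\alpha'\downarrow\alpha$ and $\varepsilon\downarrow0$ proves (b).

*Step 3: parts (c) and (d).* Increase $k$, if necessary, to $\lceil(\log q)^{5/4}\rceil$. The hypotheses persist, and an example for the larger $k$ is also one for the smaller.

Since $\log n\asymp\log\log q$, Theorem 2 applies. It gives $\delta\sqrt d\to\infty$ in both cases, and $\delta\to\infty$ in case (d). Its observations satisfy Assumption 3 and $\mathbf H_0$ with $u_0=0$. By (3) and (A11), with probability tending to one, $\hat c_\alpha\le t$ and $T\ge t+\delta/2$. Both conclusions follow. $\square$

### Appendix A.9. Proof of Corollary 2

**Proof.** Take $k=\lceil C_\varepsilon(\log q)^2(\log\log q)^3\rceil$. Apply Corollary 1, case (G), to the unit linear forms that define $\mathcal P$. Every law with standard Gaussian moments up to order $k$ then gives $\mathcal P$ its Gaussian probability within $\varepsilon/4$.

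The Gaussian moment vector is interior to the set of moment vectors, because the Gaussian law has full support. By Isii's duality theorem [28], the supremum of the probability of $\mathcal P$ over laws with these moments equals the infimum of the Gaussian means of polynomials $p_+\ge\mathbf 1_{\mathcal P}$ of degree at most $k$. The analogous statement holds for minorants. This proves the upper bounds.

For the lower bounds, apply Theorem 2 in dimension $\lfloor q/2\rfloor$, with $k=\lfloor c_\varepsilon(\log q)^2/(\log\log q)^3\rfloor$ and $n=2k$. The normalized sum has the moments of $G$ up to order $k$. For small $c_\varepsilon$, (3) shows that the two laws give the polytope $\{\|x\|_\infty\le t\}$ probabilities differing by more than $\varepsilon$.

In standard Gaussian coordinates on the range of $\Sigma$, this polytope has at most $q$ facets. Sandwiching polynomials of degree $k$ with mean gap at most $\varepsilon$ would have the same expectations under both laws, which is impossible. $\square$
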